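# Score-Debiased Mixtures: Dirichlet Mixtures of Gaussians Saturate at Smoothness Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures of Gaussians are known to adapt to every Hölder smoothness $\beta$, provided that the derivatives of the true density are controlled by the density itself. We determine what happens without this proviso. Over a Hölder ball in $\mathbb R^d$, the posterior of the location mixture contracts at the rate $n^{-\gamma/(2\gamma+2d)}$, where $\gamma=\min(\beta,3)$. This rate is exact up to logarithms. It is minimax in Hellinger distance if and only if $\beta\le3$, and it is never minimax in $L^1$. The upper bound comes from moving the mixing measure one step along a score, as in score-debiased kernel density estimation. The saturation occurs even at a strictly positive analytic density, where the posterior mean is slower than an ordinary kernel estimator. No prior on the bandwidth removes it. For $d\ge2$, giving every component its own covariance matrix does not restore full adaptation either.

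## 1 Introduction

The Dirichlet process mixture of Gaussians (Ferguson, 1973; Lo, 1984; Escobar & West, 1995) is the standard Bayesian density estimator. In its location form it models the density as $\phi_h*F$, where $\phi_h$ is the $N(0,h^2I)$ density, $F$ is a random probability measure and $h$ is a random bandwidth.

A kernel estimator with a positive kernel cannot exploit more than two derivatives. Mixtures can do better, because $F$ need not equal the true density $f$. Ghosal & van der Vaart (2007) treated twice differentiable densities. Building on Rousseau (2010), Kruijer et al. (2010) reached every smoothness with finite mixtures, assuming that $\log f$ is locally Hölder. Shen et al. (2013) obtained the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for Dirichlet mixtures and all $\beta$. Besides a tail bound, they assume
$$
\int f\Big(\frac{|\partial^jf|}{f}\Big)^{(2\beta+\epsilon)/|j|}<\infty\quad(1\le|j|<\beta),\qquad
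\int f\Big(\frac{L_f}{f}\Big)^{(2\beta+\epsilon)/\beta}<\infty, \tag{1}
$$
where $L_f(x)$ is the local Hölder constant. Canale & De Blasi (2017) study location-scale mixtures under conditions of the same kind.

Condition (1) asks for much more than smoothness. It excludes every compactly supported density, as well as $x^2\phi_1(x)$. It enters because the proofs start from the signed mixing density $f-\frac{h^2}2\Delta f+\cdots$ and must show that its negative part is negligible. To our knowledge, it has remained open whether the prior is adaptive over ordinary Hölder balls, and what its rate over them is.

We settle this question using the idea of Epstein et al. (2025). They observe that a step of size $h^2/2$ along the score cancels the leading bias of kernel smoothing. The step moves mass without subtracting any, so its result is always a valid mixing measure. We show that it gains one order of accuracy for every sufficiently smooth density, whatever its zeros, and that no mixing measure gains more in general.

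The paper has three results.

1. Gaussian location mixtures approximate $\beta$-Hölder densities to order $h^{\min(\beta,3)}$, and the exponent is optimal (Theorem 1).
2. The exact posterior contraction rate over Hölder balls is $n^{-\gamma/(2\gamma+2d)}$, with a matching bound for the posterior mean (Theorem 2).
3. Adaptation to high smoothness fails for every bandwidth prior and, when $d\ge2$, for every base measure on means and covariances (Theorem 3).

## 2 Method and Theoretical Results

Let $k$ be the largest integer below $\beta>0$. The Hölder ball $\mathcal C(\beta,L)$ consists of the probability densities on $\mathbb R^d$ with
$$
|\partial^jf(x)|\le Le^{-|x|}\ \ (|j|\le k),\qquad
|\partial^jf(x)-\partial^jf(y)|\le Le^{-|x|}|x-y|^{\beta-k}\ \ (|j|=k,\ |x-y|\le1).
$$
For lower bounds, $L$ is taken sufficiently large. The Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $H^2\le\|p-q\|_1\le2H$. We put
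$$
\gamma=\min(\beta,3),\qquad h_n=n^{-1/(\gamma+d)},\qquad \varepsilon_n=n^{-\gamma/(2\gamma+2d)},\qquad \ell=\log n,
$$
so that $\varepsilon_n^2=h_n^\gamma=1/(nh_n^d)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $h$.

The prior $\Pi$ on $p=\phi_h*F$ is as follows. The measure $F$ is a Dirichlet process whose base measure $\alpha$ is a multiple of a nondegenerate Gaussian, with total mass $|\alpha|$. Independently, $h^{-\kappa}$ has a gamma distribution for some $0<\kappa\le d$. For $d\ge2$ this includes the conjugate inverse-gamma prior on $h^2$. Given i.i.d. observations $X_1,\dots,X_n$ from $f$, we write $\Pi_n$ for the posterior and $\hat p_n$ for its mean.

The following construction is used only in the analysis. The posterior itself is not modified.

> **Algorithm 1: Score-debiased mixing measure**
>
> **Input:** $f\in\mathcal C(\beta,L)$ and a small bandwidth $h$.
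>
> 1. Form the smooth, nonnegative, compactly supported pilot $g$ defined in (3).
> 2. Set $T(y)=y+\frac{h^2}{2}\nabla\log\big(g(y)+h^4\big)$.
> 3. Return the law $F$ of $T(Y)$, where $Y$ has density proportional to $g$.

**Theorem 1 (Order of approximation).** Let $h$ be sufficiently small.

(a) For every $f\in\mathcal C(\beta,L)$, the output of Algorithm 1 satisfies $\|\phi_h*F-f\|_1\le Ch^\gamma\log(1/h)$.

(b) The fixed densities $f_\beta\in\mathcal C(\beta,L)$ of Section 3 satisfy
$$
H^2(\phi_{h'}*F,\,f_\beta)\ge c\,h^\gamma/\log^2(1/h)
$$
for all probability measures $F$ and all $h'\ge h$. For the density $x_1^2\phi_1(x)$, the lower bound is $ch^3$.

**Theorem 2 (Exact contraction rate).** Let $\beta>0$ and $d\ge1$.

(a) For large $n$ and all $f\in\mathcal C(\beta,L)$,
$$
\mathbb E\,\Pi_n\big(H(p,f)>\ell^C\varepsilon_n\big)\le n^{-10},\qquad \mathbb E\,H(\hat p_n,f)\le\ell^C\varepsilon_n .
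$$

(b) Let $f=f_\beta$, and let $B$ be any cube with $\inf_Bf>0$. Then
$$
\mathbb E\,\Pi_n\big(\|p-f\|_{L^1(B)}\le\ell^{-C}\varepsilon_n\big)\to0 .
$$

(c) For $f=f_\beta$ and large $N$,
$$
\frac1N\sum_{n=N+1}^{2N}\mathbb E\|\hat p_n-f\|_1\ge(\log N)^{-C}\varepsilon_N .
$$

**Theorem 3 (Other priors).** Fix $|\alpha|$. The following limits are uniform over data sets and over base measures of this total mass.

(a) Let $f=x_1^2\phi_1(x)$. For location mixtures with any prior on $h$, possibly depending on $n$,
$$
\Pi_n\big(H(p,f)\le cn^{-3/(6+2d)}\big)\to0,\qquad \Pi_n\big(\|p-f\|_1\le cn^{-3/(6+d)}\big)\to0 .
$$

(b) Let $d\ge2$ and $f\propto(|x|^2-1)^2\phi_1(x)$. Let $p$ be a mixture of $N(m,\Sigma)$ densities, with a Dirichlet process prior on the mixing law of $(m,\Sigma)$. Then
$$
\Pi_n\big(H(p,f)\le\ell^{-8}n^{-3/(d+5)}\big)\to0 .
$$

The proofs occupy Sections 4–6.

We compare these rates with the classical minimax rates. The class $\mathcal C(\beta,L)$ has $L^1$ entropy of order $\delta^{-d/\beta}$ at radius $\delta$. Its minimax $L^1$ rate is $n^{-\beta/(2\beta+d)}$, attained by the estimator of Yatracos (1985).

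Its minimax Hellinger rate is the slower $n^{-\beta/(2\beta+2d)}$, a phenomenon due to Birgé (1986). The upper bound follows from $H^2\le\|\cdot\|_1$ and the entropy bound of Birgé (1983). The lower bound is Assouad's lemma, applied to pairs of disjoint bumps of width $n^{-1/(\beta+d)}$ and mass $c/n$, with one bump of each pair present.

**Corollary 1.** Up to logarithms, the worst-case contraction rate of $\Pi$ over $\mathcal C(\beta,L)$ is $\varepsilon_n$ in both distances. It is minimax in Hellinger distance exactly when $\beta\le3$. In $L^1$ it is suboptimal by a power of $n$ for every $\beta$.

**Discussion.** A mixture with bandwidth $h$ must partly fill in a quadratic zero of $f$, at a cost of $h^3$ in squared Hellinger distance. The likelihood detects this cost and drives $h$ down to $h_n$. All components share that bandwidth, so the posterior is then too noisy everywhere. This is why Theorem 2(b) applies to cubes far from any zero.

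## 3 Examples

### 3.1 Analytic densities

For $\beta\ge3$, we may take $f_\beta$ to be either of
$$
x_1^2\,\phi_1(x)\qquad\text{and}\qquad Z^{-1}\big(\sin^2(\pi x_1)+\exp(-e^{x_1^2})\big)\phi_1(x),
$$
where $Z$ is a normalizing constant. Both belong to Hölder balls of every order. The second is strictly positive, so positivity cannot replace (1).

At both densities the Dirichlet mixture has $L^1$ rate $n^{-3/(6+2d)}$. In every dimension, this is slower than the rate $n^{-2/(4+d)}$ of the Gaussian kernel estimator.

### 3.2 Densities of low smoothness

Let $\beta<3$. Fix a smooth function $0\le\chi\le\frac12$, supported in $(-\frac12,\frac12)$, with $\chi(x)=x^2$ for $|x|\le\frac14$.

For each large $i$, choose at least $c2^i/i^2$ disjoint intervals of length $r=2^{-i}$ inside $(\frac1{i+1},\frac1i)$. On the interval with midpoint $a$, place the bump $r^\beta\chi((x-a)/r)$. The bumps have disjoint supports and uniformly bounded $\beta$-Hölder norms, so their sum is $\beta$-Hölder. Add a smooth bump on $[2,3]$ to make the total mass one. This is the first marginal of $f_\beta$, and the other coordinates are independent standard Gaussians.

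Table 1 lists the resulting exponents in dimension one.

| $\beta$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Dirichlet mixture, either distance | 1/4 | 1/3 | 3/8 | 3/8 | 3/8 |
| Minimax, Hellinger | 1/4 | 1/3 | 3/8 | 2/5 | 1/2 |
| Minimax, $L^1$ | 1/3 | 2/5 | 3/7 | 4/9 | 1/2 |

*Table 1: Exponents $a$ in the rate $n^{-a}$ over $\mathcal C(\beta,L)$, for $d=1$.*

## 4 Proof of Theorem 1

### 4.1 The score step

Nonnegativity alone controls the third moment of the score, up to a logarithm. This fact takes the place of (1).

**Lemma 1.** Let $0\le g\in C_c^\infty(\mathbb R^d)$ and $\tau>0$. Put $G=g+\tau$ and $\Lambda=\log(e+\|g\|_\infty/\tau)$. Then
$$
\int\frac{|\nabla^2g|^{3/2}}{G^{1/2}}+\int\frac{|\nabla g|^3}{G^2}\le C_d\,\Lambda\,\|\nabla^3g\|_1. \tag{2}
$$

*Proof.* First let $d=1$. Fix $a>0$, and let $I=(u,v)$ be a component of $\{|g''|>a\}$.

If $g''<-a$ on $I$, then $g\ge\frac a2(x-u)(v-x)$ there. Hence $\int_IG^{-1/2}\le\pi\sqrt{2/a}$.

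If $g''>a$ on $I$, let $x_0$ minimize $g$ on $\bar I$. Then $\frac a2(x-x_0)^2\le g(x)\le\|g\|_\infty$ on $I$. Hence
$$
\int_IG^{-1/2}\le2\sqrt{2/a}\,\operatorname{arsinh}\sqrt{\|g\|_\infty/\tau}\le C\Lambda/\sqrt a .
$$

The number $\nu(a)$ of components is at most the number of solutions of $|g''|=a$. The Banach indicatrix formula therefore gives $\int_0^\infty\nu(a)\,da\le\|g'''\|_1$. It follows that
$$
\int|g''|^{3/2}G^{-1/2}=\frac32\int_0^\infty\sqrt a\int_{\{|g''|>a\}}G^{-1/2}\,dx\,da\le C\Lambda\|g'''\|_1 .
$$
Integration by parts and Hölder's inequality give
$$
\int\frac{|g'|^3}{G^2}=2\int\frac{|g'|g''}{G}\le2\Big(\int\frac{|g'|^3}{G^2}\Big)^{1/3}\Big(\int\frac{|g''|^{3/2}}{G^{1/2}}\Big)^{2/3},
$$
which proves (2) for $d=1$.

For general $d$, integrate these bounds over all lines parallel to $e_i$ or $e_i+e_j$. By polarization, the second derivatives in these directions control the Hessian. ∎

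We now prove part (a). For $\beta>3$ we have $\mathcal C(\beta,L)\subset\mathcal C(3,CL)$, so we may assume $\beta=\gamma$.

Let $K$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders one and two. Put $K_h=h^{-d}K(\cdot/h)$. Taylor's formula gives
$$
|K_h*f-f|\le C_1h^\gamma e^{-|x|},\qquad |\nabla^j(K_h*f)|\le Ch^{\gamma-3}e^{-|x|}\quad(0\le j\le3).
$$
Let $0\le\zeta\le1$ be a smooth cutoff with bounded derivatives, equal to one for $|x|\le4\log(1/h)$ and to zero for $|x|\ge4\log(1/h)+1$. Define
$$
g=\zeta\cdot\Big(K_h*f+C_1h^\gamma e^{1-\sqrt{1+|x|^2}}\Big). \tag{3}
$$
Then $0\le g\le C$, $\|g-f\|_1\le Ch^\gamma$ and $\|\nabla^3g\|_1\le Ch^{\gamma-3}$.

Put $G=g+h^4$ and $s=\nabla g/G$. Let $I_g$ be the left side of (2) with $\tau=h^4$. Its second term is $\int G|s|^3$, and Lemma 1 gives $h^3I_g\le Ch^\gamma\log(1/h)$.

Expand $\phi_h(x-y-\frac{h^2}2s(y))$ to second order in the displacement and integrate against $g(y)\,dy$. Since $gs=\nabla g-h^4s$, the push-forward $T_\#g$ satisfies
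$$
\phi_h*T_\#g=\phi_h*\Big(g-\frac{h^2}2\Delta g\Big)+\frac{h^6}2\,\phi_h*\nabla\!\cdot s+\frac{h^4}8\sum_{i,j}\phi_h*\partial_i\partial_j(gs_is_j)+\mathcal R .
$$
We bound the four terms in $L^1$, using $\|\nabla^j\phi_h\|_1\le Ch^{-j}$.

1. The first term differs from $g$ by at most $Ch^3\|\nabla^3g\|_1$, because the step cancels the smoothing bias $\frac{h^2}2\Delta g$.
2. The second is at most $Ch^4\int h|s|$. Using $t\le1+t^3$ and $h^4\le G$, this is at most $Ch^4|\operatorname{supp}g|+Ch^3I_g$.
3. In the third, move one derivative onto $\phi_h$. Since $\nabla s=\nabla^2g/G-ss^\top$, the term is at most $Ch^3\int(|\nabla^2g||s|+G|s|^3)$. Young's inequality bounds this by $Ch^3I_g$.
4. The remainder satisfies $\|\mathcal R\|_1\le Ch^{-3}\int g\,|h^2s|^3\le Ch^3I_g$.

Thus $\|\phi_h*T_\#g-f\|_1\le Ch^\gamma\log(1/h)$. Normalizing $g$ adds at most $|1-\int g|\le Ch^\gamma$. This proves (a).

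### 4.2 The obstruction at a quadratic zero

**Lemma 2.** There are absolute constants $c_0,c>0$ with the following property. Let $f$ be a density on $\mathbb R$, let $A>0$, and let $a_1,\dots,a_J$ be at mutual distance at least $h$. Suppose that
$$
|f(x)-A(x-a_j)^2|\le c_0Ah^{-1}\big(|x-a_j|^3+h^3\big)\qquad\text{for all }x\text{ and }j. \tag{4}
$$
Then every mixture $p=\phi_h*F$ satisfies $H^2(p,f)\ge cJAh^3$.

*Proof.* Let $w(x)=(1-2x^2/15)^2\phi_{\sqrt{3/2}}(x)$. Gaussian moments give $\int w=18/25$ and $\int x^2w=3/5$.

We can write $w=P(\partial)\phi_{\sqrt{3/2}}$ for a polynomial $P$. The Schwartz function $\psi=P(\partial)\phi_{\sqrt{1/2}}$ then satisfies
$$
\psi*\phi_1=w\ge0,\qquad\int x^2\psi=\frac35-\frac{18}{25}=-\frac3{25}.
$$

Set $\Psi(x)=\sum_j\psi((x-a_j)/h)$ and $M=JAh^3$. The first property gives $\int\Psi p\ge0$. The second, together with (4) and a small enough $c_0$, gives $\int\Psi f\le-M/10$.

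By separation, $\sum_j|\psi((x-a_j)/h)|\le C$. So (4) also gives $\int\Psi^2f\le CM$. Therefore
$$
\frac M{10}\le\int\Psi\,(p-f)=\int\Psi(\sqrt p-\sqrt f)^2+2\int\Psi\sqrt f\,(\sqrt p-\sqrt f)\le CH^2+C\sqrt M\,H .
$$
This forces $H^2\ge cM$. ∎

We now prove part (b). A mixture with bandwidth $h'\ge h$ is also a mixture with bandwidth $h$. Taking first marginals does not increase $H$. It therefore suffices to check (4) in dimension one.

*The density $x^2\phi_1(x)$.* Take $J=1$, $a_1=0$ and $A=\phi_1(0)$. Lemma 2 gives $H^2\ge ch^3$.

*The positive density.* Let $a$ be the least positive integer with $e^{(a-1)^2}\ge3\log(1/h)$. Take $J=1$ and $A=\pi^2\phi_1(a)/Z$, so that $A\ge c/\log(1/h)$. The function $\exp(-e^{x^2})$ is at most $h^3$ for $x\ge a-1$, and at most $|x-a|^3$ otherwise. Expanding $\sin^2(\pi x)\phi_1(x)$ at $a$, we find that the left side of (4) is at most $C(|x-a|^3+h^3)$. Since $A/h\to\infty$, condition (4) holds for small $h$.

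*The density of Section 3.2.* Use the midpoints $a_j$ of the intervals of length $r$, with $A=r^{\beta-2}$. The left side of (4) vanishes for $|x-a_j|\le r/4$. Elsewhere, Taylor's formula bounds it by
$$
CA|x-a_j|^2+C|x-a_j|^\beta\le CAr^{-1}|x-a_j|^3 .
$$
So (4) holds for a dyadic $r\in[C'h,2C'h]$, if $C'$ is large. Since $J\ge c/(r\log^2(1/r))$, Lemma 2 gives $H^2\ge ch^\beta/\log^2(1/h)$. ∎

## 5 Proof of Theorem 2

### 5.1 The upper bound

Given Theorem 1(a), we follow the method of Ghosal et al. (2000). We use the moment matching of Ghosal & van der Vaart (2007) and the stick-breaking sieve of Shen et al. (2013). Throughout, $n$ is large, $\delta=\ell\varepsilon_n^2$ and $R=20\ell$. With probability at least $1-n^{-11}$, all observations lie in the ball $\{|x|\le R\}$.

**A finite mixture.** Theorem 1(a) gives $F^*$ with $\|\phi_{h_n}*F^*-f\|_1\le C\delta$. A Gaussian centered outside the ball has at least half its mass outside, so $F^*(|x|>R)\le C\delta$. Tile space by cubes of side $h_n$, and keep only the cubes that meet the ball.

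By Carathéodory's theorem, we can replace $F^*$ on each such cube by at most $(q+1)^d$ atoms with the same moments up to degree $q=\lceil\ell\rceil$. The $j$th derivative of the standard normal density has $L^1$ norm at most $\sqrt{j!}$. By Taylor's formula, the total $L^1$ error is therefore at most $2d^{(q+1)/2}/\sqrt{(q+1)!}\le1/n$.

Include the center of each cube among the atoms, add $n^{-3}$ to every weight, and normalize. Group the atoms by the cells $U_1,\dots,U_m$ that they occupy in a grid of side $h_n/n$. There are $m\le\ell^Cn\varepsilon_n^2$ such cells, and their weights satisfy $w_j\ge n^{-4}$.

**Prior mass.** Let $\mathcal A$ be the event that $h_n\le h\le(1+1/n)h_n$ and $F(U_j)\ge(1-2/n)w_j$ for all $j$. On $\mathcal A$,
$$
\|p-f\|_1\le C\delta,\qquad p(x)\ge n^{-5}\ \text{ for }|x|\le R.
$$

Write $F(U_j)=\Gamma_j/\sum_{i=0}^m\Gamma_i$ with independent gamma variables, where index $0$ stands for the rest of space. The conditions on $F$ hold if $\Gamma_0\le1/n$ and $w_j\le\Gamma_j\le(1+1/n)w_j$ for $j\ge1$. Since $e^{-C\ell^2}\le\alpha(U_j)\le1$, each of these events has probability at least $e^{-C\ell^2}$.

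The condition on $h$ has probability at least $\exp(-Ch_n^{-\kappa}-C\ell)$. As $\kappa\le d$, we obtain $\Pi(\mathcal A)\ge\exp(-\ell^Cn\varepsilon_n^2)$.

**The marginal likelihood.** Define
$$
V(x)=\mathbf 1_{\{|x|\le R\}}\int\log_+\frac{f(x)}{p(x)}\,d\Pi(p\mid\mathcal A).
$$
Then $0\le V\le6\ell$. The inequality $f\log_+(f/p)\le(1+\log_+(f/p))|f-p|$ gives $\mathbb EV(X_1)\le C\ell\delta$. Hence $\mathbb Ee^{V(X_1)/(6\ell)}\le e^{C\delta}$.

By Markov's inequality, $\sum_iV(X_i)\le C\ell n\delta$ with probability at least $1-e^{-n\delta}$. Jensen's inequality now shows that, with probability at least $1-2n^{-11}$,
$$
\int\prod_{i=1}^n\frac{p(X_i)}{f(X_i)}\,d\Pi\ge e^{-M},\qquad M=\lceil\ell^Cn\varepsilon_n^2\rceil=o(n). \tag{5}
$$

**The sieve.** Let $\mathcal S$ be the event that $n^{-1/\kappa}\le h\le e^n$ and that $F$ gives mass at least $1-1/n$ to some set of $2M$ points in $\{|x|\le n\}$.

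In the stick-breaking representation, minus the logarithm of the mass left after $2M$ atoms is gamma distributed with shape $2M$ and rate $|\alpha|$. It is below $\ell$ with probability at most $(|\alpha|\ell)^{2M}/(2M)!$. The conditions on $h$ and on the atom locations fail with probability at most $Ce^{-cn}$. Thus $\Pi(\mathcal S^c)\le e^{-2M}$.

Discretizing the weights, the locations and $\log h$ covers $\mathcal S$ by $e^{CM\ell}$ sets of $L^1$ diameter $C/n$.

We use the testing theorem of Le Cam and Birgé (see Ghosal & van der Vaart, 2017, Appendix D). If $H(p_1,f)\ge r$, there is a test of $f$ against $\{p:H(p,p_1)\le r/2\}$ with both error probabilities at most $e^{-cnr^2}$, where $c$ is universal.

Take $r^2=C'M\ell/n$ with $C'$ large. Combining these tests gives a test of $f$ against $\mathcal S\cap\{H(p,f)>r\}$ with both errors at most $e^{-2M}$. By (5) and Fubini's theorem,
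$$
\mathbb E\,\Pi_n\big(\mathcal S^c\cup\{H(p,f)>r\}\big)\le2n^{-11}+e^{-2M}+2e^{-M}\le n^{-10}.
$$
This proves the first claim in (a). The second follows from the convexity of $H^2$.

**The posterior bandwidth.** On $\mathcal S$, the density $p$ gives mass at least $3/4$ to a union of $2M$ balls of radius $Ch$. This union has $f$-mass at most $CMh^d$. So $H(p,f)\le r$ forces $h\ge cM^{-1/d}$.

When $f=f_\beta$, Theorem 1(b) shows that $H(p,f)\le r$ also forces $h\le\ell^Ch_n$. Hence, for $f=f_\beta$,
$$
\mathbb E\,\Pi_n\big(H(p,f)>\ell^C\varepsilon_n\ \text{ or }\ h\notin[\ell^{-C}h_n,\ell^Ch_n]\big)\le n^{-10}. \tag{6}
$$

### 5.2 A small bandwidth spreads the posterior

Introduce latent centers $\theta_i\sim F$, with $X_i\sim N(\theta_i,h^2I)$. Given the data, the centers and $h$, the measure $F$ is a Dirichlet process with base measure $\alpha+\sum_i\delta_{\theta_i}$ (Ferguson, 1973). It therefore has the representation
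$$
F=\frac1W\Big(W_0F_0+\sum_{i=1}^nW_i\delta_{\theta_i}\Big),\qquad W=\sum_{i=0}^nW_i. \tag{7}
$$
Here $W_1,\dots,W_n$ are standard exponential, $W_0$ is gamma with shape $|\alpha|$, and $F_0$ is a Dirichlet process with base measure $\alpha$. All are independent.

**Lemma 3.** Let $f$ be a bounded density, and let $B$ be a cube with $\inf_Bf>0$. Let $n^{-1/d}\le\bar h\le c$. For any data, any prior on $h$, and any integrable function $g$, which may depend on the data,
$$
\Pi_n\Big(h\le\bar h,\ \ \|p-f\|_1\le c,\ \ \|p-g\|_{L^1(B)}\le c\,(n\bar h^d)^{-1/2}\Big)\le C\bar h^d .
$$
The constants depend only on $f$, $B$, $d$ and $|\alpha|$.

*Proof.* Condition on the data, the centers and a value $h\le\bar h$. Let
$$
\tilde p=\frac1n\sum_{i=1}^nW_i\,\phi_h(\cdot-\theta_i),\qquad \bar p=\mathbb E\tilde p .
$$
By (7), $\|p-\tilde p\|_1\le|W/n-1|+W_0/n$. The right side has second moment at most $C/n$.

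For a set $A$, put $Y=\|\tilde p-g\|_{L^1(A)}$. This is a $1/n$-Lipschitz function of each $W_i$, so the Efron–Stein inequality gives $\operatorname{Var}Y\le1/n$. By Chebyshev's inequality,
$$
\mathbb P\big(\|p-g\|_{L^1(A)}\le\tfrac12\mathbb EY\big)\le\frac{C}{n(\mathbb EY)^2}. \tag{8}
$$

Let $B'$ be the cube concentric with $B$ and of half its side, and put $b=\int_{B'}f$.

Suppose first that $\|\bar p-f\|_1>b/2$. Apply (8) with $A=\mathbb R^d$ and with $f$ in place of $g$. Jensen's inequality gives $\mathbb EY>b/2$. Hence $\|p-f\|_1\le b/4$ has probability at most $C/n\le C\bar h^d$.

Suppose instead that $\|\bar p-f\|_1\le b/2$. Then $\int_{B'}\min(\bar p,f)\ge b/2$. Since $f$ is bounded, it follows that $\int_{B'}\sqrt{\bar p}\ge c$.

Tile space by cubes $Q$ of side $h$, and let $n_Q$ count the centers in $Q$. Subadditivity of the square root gives
$$
\int_{B'}\sqrt{\bar p}\le Ch^{d/2}\sum_{Q\subset B}\sqrt{n_Q/n}+o(1).
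$$
The last term comes from the remaining centers. They lie at a fixed positive distance from $B'$, so this term tends to zero uniformly as $\bar h\to0$. Thus $\sum_{Q\subset B}\sqrt{n_Q}\ge c\sqrt{n/h^d}$.

Now take $A=B$, and let $\tilde p'$ be an independent copy of $\tilde p$. The differences $W_i-W_i'$ are symmetric and have mean absolute value one. Khintchine's inequality therefore gives
$$
\mathbb EY\ge\tfrac12\mathbb E\|\tilde p-\tilde p'\|_{L^1(B)}
\ge\frac cn\int_B\Big(\sum_i\phi_h(x-\theta_i)^2\Big)^{1/2}dx
\ge\frac cn\sum_{Q\subset B}\sqrt{n_Q}\ge\frac c{\sqrt{n\bar h^d}} .
$$
Inequality (8) completes the proof. ∎

Part (b) follows from (6) and Lemma 3, with $g=f$ and $\bar h=\ell^Ch_n$.

### 5.3 The posterior mean

We show that the spread of the posterior forces its mean to follow the sampling noise. In this subsection $\ell=\log N$ and $N\le n\le2N$.

Choose $\underline h=\ell^{-C}h_N$ below the lower endpoints in (6) for all such $n$. Put $u=p\,\mathbf 1_{\{h\ge\underline h\}}$, so that $0\le u\le\underline h^{-d}\le N$. Let $\hat u_n(x)$ and $v_n(x)$ be the posterior mean and variance of $u(x)$. With $\mathbb P_n$ the empirical measure, define
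$$
a_n=\mathbb E\int_B\hat u_nf\in[0,L],\qquad D_n=\mathbb E\int_B\hat u_n\,(d\mathbb P_n-f\,dx).
$$

**A lower bound on $D_n$.** Since $up=u^2$, Bayes' rule gives, at $x=X_{n+1}$,
$$
\hat u_{n+1}(x)=\frac{\hat u_n(x)^2+v_n(x)}{\hat p_n(x)}=\hat u_n(x)\,\Pi_{n+1}(h\ge\underline h)+\frac{v_n(x)}{\hat p_n(x)} .
$$
By exchangeability and (6), for $n<2N$,
$$
D_{n+1}\ge a_n-a_{n+1}+\mathbb E\int_B\frac{fv_n}{\hat p_n}-N^{-9}.
$$
The Cauchy–Schwarz inequality gives
$$
\int_B\frac{fv_n}{\hat p_n}\ge c\Big(\int_B\sqrt{v_n}\Big)^2\ge c\Big(\int\|u-\hat u_n\|_{L^1(B)}\,d\Pi_n\Big)^2 .
$$
By (6) and Lemma 3 with $g=\hat u_n$, the right side has expectation at least $\ell^{-C}\varepsilon_N^2$. The differences $a_n-a_{n+1}$ telescope, and $N\varepsilon_N^2$ is a positive power of $N$. Therefore
$$
\frac1N\sum_{n=N+1}^{2N}D_n\ge\ell^{-C}\varepsilon_N^2 . \tag{9}
$$

**An upper bound on $D_n$.** Let $J$ be an even Schwartz function whose Fourier transform equals one on the unit ball. Put $b=\underline h/\ell$ and $J_b=b^{-d}J(\cdot/b)$. The Fourier transform of $\hat u_n$ is bounded by $e^{-\underline h^2|\omega|^2/2}$. Hence $\|J_b*\hat u_n-\hat u_n\|_\infty\le N^{-10}$.

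The random function $\xi=J_b*\big(\mathbf 1_B(\mathbb P_n-f)\big)$ has mean zero, so
$$
D_n=\mathbb E\int(\hat u_n-f)\,\xi+O(N^{-10}).
$$
We always have $\|\xi\|_\infty\le Cb^{-d}\le N$. Moreover, $\xi$ has a polynomially bounded Lipschitz constant and is at most $N^{-10}$ at distance greater than one from $B$. Bernstein's inequality on a grid of polynomial size then gives
$$
\|\xi\|_\infty\le C\sqrt{\ell/(nb^d)}\le\ell^C\varepsilon_N
$$
with probability at least $1-N^{-10}$. Also, $\mathbb E\|\hat u_n-\hat p_n\|_1\le N^{-10}$ by (6). It follows that
$$
D_n\le\ell^C\varepsilon_N\,\mathbb E\|\hat p_n-f\|_1+N^{-8}.
$$
Together with (9), this proves (c). ∎

## 6 Proof of Theorem 3

For (a), fix a threshold $\bar h$. If $h\ge\bar h$, Theorem 1(b) gives $\|p-f\|_1\ge H^2(p,f)\ge c\bar h^3$. If $h\le\bar h$, Lemma 3 gives $2H(p,f)\ge\|p-f\|_1\ge c(n\bar h^d)^{-1/2}$, outside an event of posterior probability at most $C\bar h^d$. Choose $\bar h=n^{-1/(3+d)}$ for the Hellinger bound and $\bar h=n^{-1/(6+d)}$ for the $L^1$ bound.

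For (b), put $u=c_1n^{-2/(d+5)}$ and $t=u/\ell^5$. The small constants $c_1$ and $\eta\in(0,1]$ are chosen below. Consider the shells
$$
A=\{1-t\le|x|^2\le1\},\qquad A'=\{1\le|x|^2\le1+\eta t\}.
$$
Writing $f(A)=\int_Af$, we have $f(A)\ge ct^3$ and $f(A')\le C\eta^3t^3$. The next lemma says that a Gaussian which charges $A$ either leaks across the sphere or is confined to a very small set.

**Lemma 4.** For large $n$, every nondegenerate Gaussian law $P$ has at least one of the following properties, with constants depending only on $d$.

(i) $P(A')\ge c\eta\,(P(A)-n^{-2})$.

(ii) Some set $D$ satisfies $P(D)\ge1-n^{-2}$ and $f(D)\le Cu^{(d+5)/2}$.

*Proof.* After an orthogonal change of coordinates, $X\sim P$ has coordinates $m_j+\lambda_jZ_j$, where $m_j\ge0$ and the $Z_j$ are independent standard Gaussians. With probability at least $1-n^{-2}$, all $|Z_j|\le\ell$. Let $\tau=\max_j\lambda_j(m_j+\lambda_j)$.

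Suppose that $\tau\le\ell^3t$. When all $|Z_j|\le\ell$, the point $X$ lies in
$$
D=\big\{x:\ |x-m|^2\le du,\ \ \big||x|^2-|m|^2\big|\le2du\big\}.
$$
If $D$ misses $A$, then (i) is trivial. Otherwise $\big||x|^2-1\big|\le5du$ on $D$. Then $f\le Cu^2$ on $D$, and $D$ has volume at most $Cu^{(d+1)/2}$. This gives (ii).

Suppose now that $\tau>\ell^3t$, with the maximum attained at $j=1$. Condition on the other coordinates. The two shells become $\{a-t\le x_1^2\le a\}$ and $\{a\le x_1^2\le a+\eta t\}$, and only $a>0$ matters. On each half-line they are adjacent intervals $I$ and $I'$. With $w=t/\sqrt{\max(a,t)}$, their lengths satisfy
$$
|I|\le w,\qquad \eta w/3\le|I'|\le w.
$$
Assume that $I$ contains a point $y$ with $|y-m_1|\le\ell\lambda_1$.

- If $m_1\le2\ell\lambda_1$, then $3\ell\lambda_1^2\ge\tau$. Hence $w\le\sqrt t\le2\lambda_1/\ell$.
- If $m_1>2\ell\lambda_1$, then $\sqrt a\ge|y|\ge m_1/2$ and $2\lambda_1m_1\ge\tau$. Hence $w\le2t/m_1\le4\lambda_1/\ell$.

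In both cases the $N(m_1,\lambda_1^2)$ density varies by a bounded factor on $I\cup I'$. So $I'$ has at least $c\eta$ times the probability of $I$. Summing over the half-lines and integrating out the other coordinates gives $P(A')\ge c\eta\,\mathbb P(X\in A,\ |Z_1|\le\ell)$. This implies (i). ∎

Choose $c_1$ so that $f(D)\le1/(10n)$ in (ii). Representation (7) still holds, with each $\theta_i$ now a pair $(m_i,\Sigma_i)$. Condition on these pairs. Let $k$ be the number of them that satisfy (ii), and let $W_*$ be the sum of the corresponding $W_i$.

Put $k_0=nf(A)/20$. Since $d\ge2$, we have $k_0\to\infty$. By Chebyshev's inequality, the following hold with probability tending to one, uniformly in the latent pairs:
$$
|W/n-1|\le0.1,\qquad W_*\ge k/2\ \text{ if }k\ge k_0,\qquad W_0+W_*\le2k_0\ \text{ if }k<k_0 .
$$
We work on this event, and use $H(p,f)\ge|\sqrt{p(E)}-\sqrt{f(E)}|$ for suitable sets $E$.

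If $k\ge k_0$, let $E$ be the union of the $k$ sets $D$. Then $p(E)\ge0.4k/n$ and $f(E)\le0.1k/n$. Hence $H^2\ge0.1k/n\ge ct^3$.

If $k<k_0$, these $k$ components and $F_0$ together have weight at most $f(A)/4$. When $p(A)\le f(A)/2$, taking $E=A$ gives $H^2\ge ct^3$. Otherwise the remaining components give mass at least $f(A)/4$ to $A$. They all satisfy (i), so $p(A')\ge c\eta t^3$. For a small fixed $\eta$, this is at least $4f(A')$. Taking $E=A'$ again gives $H^2\ge ct^3$.

In every case $H(p,f)\ge ct^{3/2}\ge c\,\ell^{-15/2}n^{-3/(d+5)}$, which proves (b). ∎

## 7 Additional Discussion

**Connections to data sharpening.** Moving observations before smoothing goes back at least to Choi & Hall (1999). The form used here, with its step size $h^2/2$, is taken from Epstein et al. (2025). Their expansion gives a bias of order $h^4$ where the score is smooth. Near a quadratic zero, the score is of the order of the inverse distance to the zero, so only its moments of order below three are finite. This is the source of the threshold. Lemma 1 is a third-order relative of the inequalities for nonnegative functions in Lions & Villani (1995) and Han et al. (2020).

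**Lower bounds for posteriors.** The usual method compares prior masses (Castillo, 2008). Lemma 3 instead uses the Bayesian bootstrap weights (Rubin, 1981) that are present in every Dirichlet process posterior. Section 5.3 is a covariance-penalty argument in the spirit of Efron (2004). For kernel estimators, Hall (1987) showed that low-density regions can dictate a bandwidth chosen by likelihood. Estimate (6) is a Bayesian counterpart of that effect.

## 8 Conclusion

A single score step attains the best order at which Gaussian location mixtures approximate Hölder densities. This order determines the contraction rate of the Dirichlet location mixture over Hölder balls, which is $n^{-\gamma/(2\gamma+2d)}$ with $\gamma=\min(\beta,3)$. Some condition such as (1) is therefore necessary in the known adaptation theorems. Neither analyticity nor strict positivity can take its place.

**Limitations.** We have not optimized the logarithmic factors, and we assume exponential tails. The lower bound for the posterior mean holds on average over sample sizes between $N$ and $2N$, whereas the bounds for the posterior hold for every large $n$. For mixtures with free covariances we prove only a lower bound, and only for $d\ge2$. Their exact rate over Hölder balls remains open.
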